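# Distance Covariance Optimal Weights Can Collapse in a Randomized Experiment

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance covariance optimal weights (DCOW) adjust for confounding of a continuous treatment without a model for its assignment. We show that they can lose a polynomial factor of the sample even when there is no confounding. Let the dose be uniform and independent of bounded covariates in $\mathbb R^p$, so that every true weight equals one. Over covariate laws of intrinsic dimension $d$, with $2\le d<p$, we prove that the worst-case effective sample size under a ridge penalty $\lambda\ge0$ is
$$\min\{n,\ n^{1/2+1/(2d)}+\lambda n^{1+1/d}\},$$
up to logarithmic factors. For each penalty sequence, one fixed discrete covariate law attains this order along a subsequence of sample sizes. Three covariates therefore suffice for unpenalized DCOW to be polynomially large, which disproves the boundedness and uniform convergence asserted in the analysis of the Weighted Spline-Expanded Network. With the outcome model held fixed, we also determine the resulting risk of weighted spline regression. In the unpenalized example, weighted targeted regularization reduces a constant outcome bias by at most a polylogarithmic factor.

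## 1 Introduction

The average dose-response function (ADRF) describes how a mean outcome changes with a drug dose or an environmental exposure. Standard estimators reweight the sample to make the treatment independent of the covariates and then smooth over the treatment (Kennedy et al., 2017). The DCOW of Huling, Greifer and Chen (2024) obtain the weights from one quadratic program, with no density estimate.

Liu, Park and Chen (2026) build the *Weighted Spline-Expanded Network* (WSENet) on unpenalized DCOW. They state the ADRF error bound $O_p(n^{-1/3}\sqrt{\log n}+r_1r_2)$, where $r_1$ and $r_2$ are the uniform errors of the outcome model and the weights. Their theorem places conditions on the fitted weights. In support, their supplement describes DCOW as bounded, and its Lemma 2 asserts uniform convergence to the true weights. It is natural to ask what can be guaranteed from assumptions on the data alone.

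We answer this question for a completely randomized experiment with a uniform dose. Overlap is perfect and the true weight function is constant, so any instability comes from the weighting criterion itself.

We make three contributions. First, we bound the effective sample size from below for bounded covariates of intrinsic dimension $d\ge2$, at every ridge penalty. Second, for $d<p$ we construct a fixed covariate law that matches this bound up to logarithms along a subsequence. Without a penalty, the exponent is $3/4$ for three covariates and tends to $1/2$ as $d$ grows. Third, we transfer these results to spline estimators with a fixed outcome model. With the $n^{1/6}$ knots prescribed for WSENet and a perfect outcome model, the unpenalized weighted fit has worst-case error $n^{-1/6-1/(4d)}$ up to logarithms. This is polynomially slower than $n^{-1/3}$.

## 2 Related Work

**Independence and Energy Weights.** The closest work is Huling, Greifer and Chen (2024). They show that DCOW induce independence asymptotically, and they obtain the usual nonparametric regression rate after penalizing the squared weights. They caution that the unpenalized version may not guarantee optimal rates, although its weights are rarely very variable in their experience. We prove that a polynomial loss occurs and find the penalty needed to prevent it in our setting. For binary treatments, the analysis of energy balancing by Huling and Mak (2024) uses a bound of order $n^{1/3}$ on the weights.

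**Convergence of Fitted Weights.** Cheng and Chen (2026) state a uniform convergence theorem for approximate minimizers of a DCOW criterion within a class of bounded Sobolev functions. WSENet minimizes over the whole simplex. Our example shows that the conclusion does not carry over to that minimizer.

**Quadrature with Positive Weights.** Hayakawa (2026) and Neumayer, Schäfer and Ullrich (2026) study positive quadrature on random nodes. We need a version whose target depends on the sample. Its proof combines systematic sampling (Madow, 1949), the batchwise residual correction of Gross (2011) and Krieg (2019), and hyperbolic Haar expansions, which Dwivedi et al. (2019) use to thin random points. We also use a local form of the distance-matrix bound of Ball (1992), proved below.

## 3 Problem Setting

We observe i.i.d. triples $(X_i,T_i,Y_i)$, $i=1,\dots,n$, with $Y_i=\mu(X_i,T_i)+\xi_i$. The function $\mu$ is bounded, and $\xi_i$ is standard normal and independent of $(X_i,T_i)$. The ADRF is $\varphi(t)=\mathbb E\mu(X,t)$. Throughout, $\ell=\log n$.

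**Assumption 1 (Randomization).** The dose $T$ is uniform on $[0,1]$ and independent of $X$. The law $P$ of $X$ is supported in the unit ball of $\mathbb R^p$.

**Assumption 2 (Intrinsic dimension $d$).** For some $C_0$ and every $0<r\le1$, the support of $P$ can be covered by $C_0r^{-d}$ balls of radius $r$.

Assumption 2 always holds with $d=p$.

Let $F_X^n,F_T^n$ be the empirical marginals, and let $F^n_{X,w},F^n_{T,w}$ be their weighted versions. The DCOW criterion is
$$\mathcal D(w)=\frac1{n^2}\sum_{i,j}w_iw_jC_{ij}D_{ij}+\mathcal E(F^n_{X,w},F_X^n)+\mathcal E(F^n_{T,w},F_T^n).$$
Here $C_{ij}$ and $D_{ij}$ are the double-centered versions of $|X_i-X_j|$ and $|T_i-T_j|$. The energy distance is $\mathcal E(F,G)=-\iint|x-y|\,d(F-G)(x)\,d(F-G)(y)$.

For a deterministic penalty $\lambda=\lambda_n\ge0$, define
$$\hat w=\arg\min\Big\{\mathcal D(w)+\frac{\lambda}{n^2}\sum_iw_i^2:\ w_i\ge0,\ \sum_iw_i=n\Big\}.$$
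WSENet uses $\lambda=0$. The minimizer is almost surely unique, because the last term of $\mathcal D$ is strictly convex on the simplex when the doses are distinct. We write
$$\pi_i=\frac{\hat w_i}{n},\qquad n_{\rm eff}=\Big(\sum_i\pi_i^2\Big)^{-1},\qquad N_n=\min\{n,\ n^{1/2+1/(2d)}+\lambda n^{1+1/d}\}.$$
The quantity $n_{\rm eff}$ is the effective sample size. For the true weights it equals $n$.

## 4 Methodology

### 4.1 Structure of the Example

A covariate value that is observed only a few times cannot be made nearly independent of the dose. DCOW therefore gains by moving mass from a fine grid of covariate values to a coarser grid with more repeats. Ordinarily the covariate energy distance resists this movement.

We place both grids close to a hyperplane. We then add two thin rings of covariate values on opposite sides of the hyperplane, one common and one rare. The grid points are lifted off the hyperplane by tiny, carefully chosen amounts. As seen from any grid point, a transfer from the common ring to the rare ring then cancels a transfer from the fine grid to the coarse grid.

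A ring is one-dimensional, so few units suffice to make it nearly independent of the dose. The combined transfer keeps lowering the criterion until substantial weight has accumulated on the rare ring.

### 4.2 Theoretical Properties of the Weights

**Theorem 1 (Guarantee).** Under Assumptions 1 and 2 with $d\ge2$, for every penalty sequence,
$$1/n_{\rm eff}=O_p(\ell^6/N_n).$$
Under Assumption 1 alone, $1/n_{\rm eff}=O_p(n^{-1/2})$ uniformly in $p$, $P$ and $\lambda$.

**Theorem 2 (Matching example).** Let $2\le d<p$ be integers, and fix a penalty sequence. There are a countably supported law $P$ satisfying Assumptions 1 and 2 and a sequence $n_1<n_2<\cdots$ along which, with probability tending to one,
$$n_{\rm eff}\le2\ell^{166}N_n.$$
If $\lambda_n\le n^{-1/d}\ell^{-91}$ for all large $n$, the following can be made to hold as well.

1. A group of at most $2\ell^{10}N_n$ units has total weight $\sum\pi_i\ge\ell^{-78}$.
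2. For a fixed set $E\subset\mathbb R^p$, we have $F^n_{X,\hat w}(E)-F_X^n(E)\ge\ell^{-79}$.

For $\lambda=0$, part 1 gives
$$\max_i\hat w_i\ge\tfrac12\,n^{1/2-1/(2d)}\ell^{-88}.$$
The uniform weight error $r_2$ thus diverges polynomially along the subsequence, contrary to Lemma 2 of Liu, Park and Chen (2026). Part 2 shows that weighting can create an imbalance that decays more slowly than every power of $n$.

The theorems also describe the role of the penalty when $2\le d<p$. Up to logarithms, penalties below $n^{-1/2-1/(2d)}$ leave the worst case unchanged. A penalty of order $n^{-1/d}$ is necessary and sufficient to remove the polynomial loss.

### 4.3 Theoretical Properties of the Spline Estimators

Let $\mathcal S_K$ be the splines of a fixed degree at least one with $K$ equal knot intervals. Fix an outcome model $\hat\mu$ and put $\bar\mu(t)=n^{-1}\sum_i\hat\mu(X_i,t)$. Define
$$\hat\varphi_{\rm W}=\bar\mu+\arg\min_{b\in\mathcal S_K}\sum_i\hat w_i\{Y_i-\hat\mu(X_i,T_i)-b(T_i)\}^2,$$
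$$\hat\varphi_{\rm WTR}=\bar\mu+\arg\min_{\epsilon\in\mathcal S_K}\sum_i\hat w_i\{Y_i-\hat\mu(X_i,T_i)-\epsilon(T_i)\hat w_i\}^2.$$
The first estimator applies WSENet's weighted loss to an additive spline term. The second is its weighted targeted regularization (WTR) estimator with $\hat\mu$ held fixed. We measure error by
$$\mathcal R(\hat\varphi)=\mathbb E\big[\|\hat\varphi-\varphi\|_{L^2[0,1]}^2\,\big|\,(X_i,T_i)_{i\le n}\big].$$

**Theorem 3.** Suppose Assumption 1 holds, $K=o(n^{1/3})$, and $\hat\mu=\mu-r$ for a constant $r$, which may depend on $n$.

1. There are constants $c,C>0$ such that, with probability tending to one,
$$cK/n_{\rm eff}\le\mathcal R(\hat\varphi_{\rm W})\le CK/n_{\rm eff}+O_p(1/n).$$
2. Take $\lambda=0$, $\mu=0$, and the law and subsequence of Theorem 2. With probability tending to one,
$$\mathcal R(\hat\varphi_{\rm WTR})\ge r^2\ell^{-79}.$$

With the true weights, the two estimators coincide and have risk $O_p(K/n)$ for every $r$.

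With unpenalized DCOW, $K\asymp n^{1/6}$ and $2\le d<p$, the worst-case root risk of $\hat\varphi_{\rm W}$ is $n^{-1/6-1/(4d)}$ up to logarithms, even when $r=0$. For $d=2$ this is $n^{-7/24}$. Part 2 shows that WTR can leave the plug-in error $r_1=|r|$ intact up to logarithms.

Theorem 3 does not contradict the WSENet bound as literally stated, since that bound concerns WTR and contains $r_2$. It shows that perfect overlap and smooth true nuisance functions do not make the product $r_1r_2$ a second-order term.

## 5 Conclusion

In a randomized experiment with a uniform dose, the worst-case effective sample size of unpenalized DCOW has exponent exactly $1/2+1/(2d)$ over bounded covariates of intrinsic dimension $2\le d<p$. A guarantee of stability therefore needs a restriction on the covariate law or a change to the criterion.

The example is discrete and holds along a subsequence. Its logarithmic factors are large, so it makes no prediction at practical sample sizes. The case $d=p$ remains open: over all laws in the unit ball of $\mathbb R^p$, $p\ge3$, we place the exponent between $1/2+1/(2p)$ and $1/2+1/(2(p-1))$. We have not analyzed joint training of a network and its targeting term.

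## References

- Ball, K. (1992). Eigenvalues of Euclidean distance matrices. *J. Approx. Theory* 68.
- Cheng, J. J. and Chen, G. (2026). Causal generalization of continuous treatment effects under covariate shift. arXiv:2608.19383.
- Dwivedi, R., Feldheim, O. N., Gurel-Gurevich, O. and Ramdas, A. (2019). The power of online thinning in reducing discrepancy. *Probab. Theory Related Fields* 174.
- Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory* 57.
- Hayakawa, S. (2026). Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705.
- Huling, J. D., Greifer, N. and Chen, G. (2024). Independence weights for causal inference with continuous treatments. *J. Amer. Statist. Assoc.* 119.
- Huling, J. D. and Mak, S. (2024). Energy balancing of covariate distributions. *J. Causal Inference* 12.
- Kennedy, E. H., Ma, Z., McHugh, M. D. and Small, D. S. (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. *J. R. Stat. Soc. B* 79.
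- Krieg, D. (2019). Optimal Monte Carlo methods for $L^2$-approximation. *Constr. Approx.* 49.
- Liu, S., Park, C. and Chen, G. (2026). Weighted spline-expanded networks with distributional balancing for continuous treatment effects. arXiv:2609.33740.
- Madow, W. G. (1949). On the theory of systematic sampling, II. *Ann. Math. Statist.* 20.
- Neumayer, S., Schäfer, M. and Ullrich, T. (2026). Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.
- Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* 35.

# Supplementary Material

## A Details of the Criterion

**Definitions.** Lemma 1 of Székely, Rizzo and Bakirov (2007) states that, for a constant $c_p>0$,
$$\int_{\mathbb R^p}\frac{1-\cos(u\cdot x)}{|u|^{p+1}}\,du=c_p|x|.$$
Define
$$\Phi_0(x)=c_p^{-1/2}(e^{iu\cdot x}-1)|u|^{-(p+1)/2}\in L^2(du),\qquad\Psi_0(t)=\sqrt2\,\mathbf 1_{[t,1]}\in L^2[0,1],$$
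viewing both spaces as real Hilbert spaces. Then $\|\Phi_0(x)-\Phi_0(y)\|^2=2|x-y|$, and likewise for $\Psi_0$.

For compactly supported signed measures of total mass zero, put
$$\langle\sigma',\sigma\rangle_{\mathcal E}=\Big\langle\int\Phi_0\,d\sigma',\int\Phi_0\,d\sigma\Big\rangle=\int U_\sigma\,d\sigma',\qquad U_\sigma(y)=-\int|x-y|\,d\sigma(x).$$
For $f\in C_c^\infty(\mathbb R^p)$, Fourier inversion and two applications of Cauchy–Schwarz give
$$\Big|\int f\,d\sigma\Big|^2\le C_p\|\sigma\|_{\mathcal E}^2\int|\hat f(u)|^2|u|^{p+1}du\le C_p'\|\sigma\|_{\mathcal E}^2\,\|f\|_2\,\|\nabla^{p+1}f\|_2.\tag{1}$$

Let $\Phi,\Psi$ be $\Phi_0,\Psi_0$ minus their sample means, and let $\Theta=(\Phi\otimes\Psi,\Phi,\Psi)$. Since $\langle\Phi(X_i),\Phi(X_j)\rangle=-C_{ij}$ and $\langle\Psi(T_i),\Psi(T_j)\rangle=-D_{ij}$,
$$\mathcal D(w)=\Big\|\frac1n\sum_iw_i\Theta(X_i,T_i)\Big\|^2.$$

Write $\hat D$ for the minimum of the penalized criterion. Put $\nu=F^n_{X,\hat w}-F_X^n$, so that $\|\nu\|_{\mathcal E}^2\le\hat D$. Let $\hat F$ be the distribution function of $F^n_{T,\hat w}$.

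Equal weights minimize the penalty, so $\mathcal D(\hat w)\le\mathcal D(\mathbf 1)$. Also
$$\mathcal D(\mathbf 1)=\Big\|\frac1n\sum_i\Phi(X_i)\otimes\{\Psi_0(T_i)-\mathbb E\Psi_0(T)\}\Big\|^2$$
has expectation at most $2/n$. Hence, uniformly in $p$, $P$ and $\lambda$,
$$\mathcal D(\hat w)+\|\nu\|_{\mathcal E}^2+\int_0^1(\hat F(t)-t)^2dt=O_p(1/n).\tag{2}$$

For a probability measure $Q$ on the unit ball, define its *cost* $e(Q)\ge0$ by
$$e(Q)^2=\min_\gamma\Big\{\Big\|\sum_i\gamma_i\Theta(X_i,T_i)-\int\Theta\,d(Q\otimes F_T^n)\Big\|^2+\lambda|\gamma|^2\Big\},$$
where $\gamma$ ranges over probability vectors. The integral equals $(0,\int\Phi\,dQ,0)$. In particular, $e(F_X^n)^2=\hat D$.

**Lemma 1.** The cost is convex in $Q$, and
$$\langle\nu,Q-F_X^n\rangle_{\mathcal E}\ge\hat D-e(Q)\sqrt{\hat D}.$$

*Proof.* Put $v(\gamma)=(\sum_i\gamma_i\Theta(X_i,T_i),\sqrt\lambda\,\gamma)$ and $v_Q=(0,\int\Phi\,dQ,0,0)$. The cost is the distance from $v_Q$ to the convex set of all $v(\gamma)$, so it is convex.

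The point of minimal norm in this set is $v(\pi)$. Therefore $\langle v(\pi),v(\gamma)\rangle\ge\|v(\pi)\|^2=\hat D$ for every $\gamma$. Choose $\gamma$ with $\|v(\gamma)-v_Q\|=e(Q)$. The claim follows from Cauchy–Schwarz and $\langle v(\pi),v_Q\rangle=\langle\nu,Q-F_X^n\rangle_{\mathcal E}$. ∎

## B Positive Quadrature from the Sample

**Lemma 2.** Under Assumption 1, condition on the covariates. Let $\sqrt n\le N\le n$, and let $Q=\sum_iq_i\delta_{X_i}$ be a probability measure with $0\le q_i\le1/N$. Suppose a polygonal path of length at most $V$, where $V\ge1$, visits its support. Then, for $n$ larger than a universal constant,
$$\mathbb E\,e(Q)^2\le C\Big(\frac{V\ell^6}{N^2}+\frac{\lambda\ell}{N}\Big),$$
where $C$ is universal.

*Proof.* Put $f(x,t)=(1,\Phi_0(x))\otimes(1,\Psi_0(t))$. Then $\|f\|\le3$, and $\Theta$ is the image of $f$ under a linear map of universally bounded norm. It therefore suffices to approximate $\int f\,d(Q\otimes F_T^n)$. Our construction fails with probability $O(n^{-2})$. On failure we use $\gamma=q$, whose contribution is within the stated bound.

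**Step 1: Selecting units.** Let $k=\lceil\log_2n\rceil$, and let $m$ be the largest power of two not exceeding $N/(4k)$. Order the units with $q_i>0$ along the path. Cut them into $m$ consecutive groups with masses $\omega_s\in[1/(2m),2/m]$.

In group $s$, arrange the units as half-open arcs of lengths $q_i$ on a circle of circumference $\omega_s$. Place $2k$ equally spaced marks on the circle and rotate them uniformly, independently across groups. The spacing is at least $1/N$, so the marks select distinct units $i(s,1),\dots,i(s,2k)$. Each selected unit has distribution $q_i/\omega_s$.

Split the sample into parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Put the units $i(s,b)$ with $b\le k$ in the first part and those with $b>k$ in the second. Let $F'$ be the empirical dose law of the second part. We approximate $Q\otimes F'$ using the units with $b\le k$. Exchanging the parts and taking a convex combination then proves the lemma.

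The doses $T_{sb}=T_{i(s,b)}$, $b\le k$, are i.i.d. uniform. They, the law $F'$ and the selection are mutually independent.

Let $G$ be the histogram of $F'$ on $\lfloor n/(100\ell)\rfloor$ equal bins. By Chernoff's inequality, with probability $1-O(n^{-2})$,
$$G'\le2,\qquad\sup_t|G(t)-F'(t)|\le C\ell/n,\tag{3}$$
where $G'$ is the density of $G$. Replacing $F'$ by $G$ thus changes the target by $O(\ell/n)$. We now condition on $G$.

**Step 2: A hyperbolic projection.** On $\{1,\dots,m\}\times[0,1]$, define
$$\Lambda=\omega\otimes G,\qquad\Lambda_b=\sum_s\omega_sG'(T_{sb})\,\delta_{(s,T_{sb})}.$$
The measures $\Lambda_1,\dots,\Lambda_k$ are independent with mean $\Lambda$. Let $\bar f(s,t)=\bar\phi(s)\otimes\psi(t)$ be the $q$-weighted average of $f(X_i,t)$ over group $s$, where $\psi=(1,\Psi_0)$. Our target is $\int\bar f\,d\Lambda$.

Let $J$ be the largest integer with $2^J\le m/(C_1\ell^3)$, for a large constant $C_1$. Let $A_j$ be conditional expectation in $s$ on $2^j$ blocks of equally many consecutive groups, with $A_{-1}=0$. Let $B_j$ be conditional expectation in $t$ on the $2^j$ dyadic quantile intervals of $G$. Define
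$$\Pi=\sum_{j=0}^J(A_j-A_{j-1})B_{J-j}.$$
This operator fixes constants. It is a signed sum of $2J+1$ conditional expectations, all of whose cells have mass at least $2^{-J-1}$.

At each level, the block diameters sum to at most $V$ and the interval lengths sum to at most one. Hence
$$\|(I-A_j)\bar\phi\|_{L^2(\omega)}^2\le4V2^{-j},\qquad\|(I-B_j)\psi\|_{L^2(G)}^2\le2^{1-j}.$$
The terms of
$$I-\Pi=\sum_{j=0}^J(A_j-A_{j-1})(I-B_{J-j})+(I-A_J)$$
have orthogonal ranges. Consequently,
$$\|(I-\Pi)\bar f\|_{L^2(\Lambda)}^2\le C(J+1)V2^{-J}\le CV\ell^4/m.\tag{4}$$

**Step 3: Correcting residuals in batches.** Set $r_0=0$. For $b=1,\dots,k$, put $\rho_b=2^{-b}-r_{b-1}$, and define $r_b$ by
$$\int hr_b\,d\Lambda=\int(\Pi h)\rho_b\,d(\Lambda_b-\Lambda)\qquad\text{for all }h.$$
If $\|r_b\|_\infty>2^{-b-1}$, declare failure and reset $r_b=0$. Thus $0\le\rho_b\le2^{1-b}$ always holds.

Before resetting, each value of $r_b$ is a signed sum of $2J+1$ terms $\Lambda(\Delta)^{-1}\int_\Delta\rho_b\,d(\Lambda_b-\Lambda)$, where $\Delta$ is a cell. Given the earlier batches, $2^{b-1}\Lambda(\Delta)^{-1}\int_\Delta\rho_b\,d\Lambda_b$ is a sum of independent variables in $[0,8/(C_1\ell^3)]$, with total mean at most one.

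By Bernstein's inequality, this sum deviates from its mean by more than $1/(8J+4)$ with probability at most $2e^{-cC_1\ell}$. There are at most $n$ pairs $(\Delta,b)$. For large $C_1$, failure therefore has probability $O(n^{-2})$.

We have $\sum_b(\rho_b+r_b)=1-2^{-k}+r_k$. In the absence of failure, this gives
$$\sum_b\int\bar f\rho_b\,d\Lambda_b-\int\bar f\,d\Lambda=\sum_b\int\{(I-\Pi)\bar f\}\rho_b\,d(\Lambda_b-\Lambda)+O(1/n).\tag{5}$$
The summands on the right are martingale differences, whether or not failure occurs. The $b$th has second moment at most $(4/m)4^{1-b}\|(I-\Pi)\bar f\|_{L^2(\Lambda)}^2$. By (4), their sum has second moment at most $CV\ell^4/m^2$.

**Step 4: Returning to the units.** Give unit $i(s,b)$ the weight $\gamma_{i(s,b)}=\omega_sG'(T_{sb})\rho_b(s,T_{sb})\ge0$. Each group receives at most $8/m$, so $|\gamma|^2\le64/m$.

These weight values do not depend on the selection. Given the $T_{sb}$, replacing $\bar f(s,T_{sb})$ by $f(X_{i(s,b)},T_{sb})$ therefore adds errors that are centered and independent across groups. Their total second moment is at most $Cm^{-2}\sum_s\operatorname{diam}(\text{group }s)\le CV/m^2$.

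The first coordinate of (5) shows that the total weight is $1+O(1/n)$, so normalizing adds an error $O(1/n)$. Since $m\ge cN/\ell$, the lemma follows. ∎

## C Proof of Theorem 1

By Assumption 2, any $j\ge2$ points of the support include two within distance $Cj^{-1/d}$. Remove one of these two, find a path through the rest, and reinsert it next to its neighbor. By induction, the sample lies on a path of length at most $C\sum_{j\le n}j^{-1/d}\le C'n^{1-1/d}$. Lemma 2 with $Q=F_X^n$ gives
$$\hat D=O_p(\ell^6n^{-1-1/d}+\lambda\ell/n).\tag{6}$$

Let $G$ be the histogram of $F_T^n$, constructed as in (3). The function $(\hat F-G)^3$ vanishes at $0$ and $1$. Between jumps its derivative is $-3(\hat F-G)^2G'$. Its jump at $T_i$ is at least $\pi_i^3/4$, because $(x+y)^3-x^3\ge y^3/4$ for $y\ge0$. Hence, with probability tending to one,
$$\sum_i\pi_i^3\le12\int(\hat F-G)^2dG\le C\{\mathcal D(\hat w)+\ell^2/n^2\}.\tag{7}$$
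Here we used $\mathcal E(F^n_{T,\hat w},F_T^n)=2\int(\hat F-F_T^n)^2dt$.

Cauchy–Schwarz gives $1/n_{\rm eff}\le(\sum_i\pi_i^3)^{1/2}$. Together with (2) and (7), this proves the dimension-free claim.

For $\lambda\le n^{-1/d}$, (6) and (7) give $1/n_{\rm eff}=O_p(\ell^3n^{-1/2-1/(2d)})$. For every $\lambda>0$, (6) also gives
$$\frac1{n_{\rm eff}}\le\frac{\hat D}{\lambda}=O_p\Big(\frac{\ell^6}{\lambda n^{1+1/d}}+\frac\ell n\Big).$$
These two bounds yield $1/n_{\rm eff}=O_p(\ell^6/N_n)$. ∎

## D Proof of Theorem 2

If $\lambda_n>n^{-1/d}\ell^{-91}$ infinitely often, then $n_{\rm eff}\le n\le\ell^{91}N_n$ along those sample sizes, for any law. We may therefore assume $\lambda_n\le n^{-1/d}\ell^{-91}$ for all large $n$. Put $\bar N=\ell^{10}N_n$, so that $\bar N/n\le2\ell^{-81}$ for large $n$.

Appending zero coordinates does not change distances, so we take $p=d+1$. Let $H=\{x:x_p=0\}$, and let $\mathbf e_p$ be the last coordinate vector. We first treat one sample size at a time, allowing an arbitrary finitely supported background law.

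**Proposition D.1.** Let $R$ be a law with finite support $\mathcal Y$ in the unit ball, and let $0<a<1/2$. For all large $n$ there are a law $\tilde P_n$ and a set $E_n$ of its atoms with the following properties.

- The law $\tilde P_n$ is supported on at most $n$ points of the unit ball. They lie outside $\mathcal Y$ and within distance $n^{-1/d}$ of $H$.
- For a sample of size $n$ with covariate law $(1-a)R+a\tilde P_n$, with probability tending to one,
$$nF_X^n(E_n)\le2\bar N,\qquad\nu(E_n)\ge\ell^{-78},\qquad|\nu|(\mathcal Y)\le n^{-1/3}.$$

*Proof.* Constants may depend on $d$, $R$ and $a$, but not on $n$.

**Step 1: Fixed geometry.** In the $(x_1,x_2)$-plane, choose $|\mathcal Y|+1$ circles $\Gamma_j$ centered at the origin. Take their radii distinct and below $1/2$, and let them avoid $\mathcal Y$. For coefficients $\zeta_j$, put
$$\beta(y)=\sum_j\zeta_j\int_{\Gamma_j}\frac{dx}{|y-x|},$$
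where $dx$ is normalized arc length.

There are more coefficients than points of $\mathcal Y$. We can therefore choose them with $\max_j|\zeta_j|=1$ and $\beta=0$ on $\mathcal Y$. Discard the circles with $\zeta_j=0$, and let $L$ be the number remaining.

The function $\beta$ is continuous off these circles, and $|\beta|$ tends to infinity near each of them. Hence there is a closed $d$-dimensional cube $\mathcal C\subset H$ on which $|\beta|\ge c>0$. We take it inside the ball of radius $1/2$ and disjoint from the circles and from $\mathcal Y$.

**Step 2: Two grids.** Set
$$h_1^{-1}=\lceil(n/\ell^8)^{1/d}\rceil,\qquad h_0^{-1}=\lceil(n/\ell^{22})^{1/d}\rceil,\qquad\tau=\frac{h_1^{1-d}}{n^2}\asymp n^{-1-1/d}\ell^{-8+8/d}.$$
For $j=0,1$, divide $\mathcal C$ into $h_j^{-d}$ equal subcubes. In each, place the product Gauss–Legendre rule with $d+1$ nodes per axis. Let $P_j^\flat$ be the resulting probability measure. Its atoms have masses of order $h_j^d$ and are separated by $ch_j$.

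Consider a subcube whose center is at distance $r$ from a point $y\in\mathbb R^p$. On it, the rule integrates $x\mapsto|x-y|$ against the uniform law on $\mathcal C$ with error at most
$$Ch_j^d\min\{h_j,\ h_j^{d+2}r^{-d-1}\}.$$
The first bound uses the Lipschitz property. The second, needed only for $r\ge Ch_j$, uses Taylor expansion to degree $d+1$.

Summing over subcubes shows that $\alpha=U_{P_1^\flat-P_0^\flat}$ satisfies
$$\|\alpha\|_\infty\le Ch_0^{d+1}\le C\ell^{37}\tau.\tag{8}$$
At any fixed positive distance from $\mathcal C$, the same sum gives
$$|\alpha|\le Ch_0^{d+2}=o(\tau).\tag{9}$$

**Step 3: The rings.** Put $\eta=\ell^{38}\sqrt\tau$ and $M=\lceil1/\eta\rceil$. On each $\Gamma_j$, take the $M$ points $x$ whose polar angles are multiples of $2\pi/M$. Let $\Gamma_j^\pm$ consist of their translates $x^\pm=x\pm\eta\zeta_j\mathbf e_p$.

Let $Q_\pm$ be uniform on $\bigcup_j\Gamma_j^\pm$, and put $E_n=\bigcup_j\Gamma_j^+$. The potential $g=U_{Q_+-Q_-}$ is
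$$g(y)=\frac1{LM}\sum_{j}\sum_x\frac{4\eta\zeta_jy_p}{|y-x^+|+|y-x^-|}.$$
For $y$ in the unit ball at a fixed positive distance from the circles, Riemann summation gives
$$g(y)=\frac{2\eta y_p}{L}\{\beta(y)+O(\eta)\}.\tag{10}$$
In particular, $g=O(\eta^2)$ on $\mathcal Y$.

By rotation and reflection symmetry, $g$ equals a constant $\pm g_j$ on $\Gamma_j^\pm$. A vertex $i$ steps away on the same circle has denominator at least $c(\eta+i/M)$. Other circles have denominators bounded below. Therefore
$$|g_j|\le C\eta^2\ell.\tag{11}$$

**Step 4: Lifting the grids.** Put $\kappa=C_2\sqrt\tau/\ell$. For $x\in\mathcal C$, (10) shows that $g(x\pm\kappa\mathbf e_p)$ have opposite signs and magnitudes at least $cC_2\ell^{37}\tau$. Choose $C_2$ large. By (8) and the intermediate value theorem, each grid atom $x$ has a lift $\tilde x=x+z(x)\mathbf e_p$ with
$$|z(x)|\le\kappa,\qquad g(\tilde x)=\alpha(x).\tag{12}$$
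Let $P_j$ be the image of $P_j^\flat$ under lifting.

Since $d\ge2$ and $h_j^d\le\kappa$ for large $n$,
$$\sup_{y\in\mathcal C}\int\min\Big\{\kappa,\frac{\kappa^2}{|x-y|}\Big\}\,dP_j^\flat(x)\le C(\kappa h_j^d+\kappa^2)\le C'\kappa^2.$$
Also $0\le\sqrt{r^2+z^2}-r\le\min\{|z|,z^2/r\}$. It follows that $|\alpha(\tilde x)-\alpha(x)|\le C\kappa^2$.

Lifting cannot decrease distances. For independent $Z,Z'\sim P_j^\flat$, this gives $\|P_j-P_j^\flat\|_{\mathcal E}^2\le2\mathbb E(|\tilde Z-Z'|-|Z-Z'|)\le C\kappa^2$. Using (12), we conclude that
$$|g-\alpha|\le C\kappa^2\ \text{ on both lifted grids},\qquad\|P_j-P_j^\flat\|_{\mathcal E}\le C\kappa.\tag{13}$$

With $a'=(a-\bar N/n)/3$, define $\tilde P_n$ through
$$P=(1-a)R+a\tilde P_n=(1-a)R+a'(P_0+P_1+Q_-)+\frac{\bar N}{n}Q_+.$$
For large $n$ we have $\max(\eta,\kappa)\le n^{-1/d}$, and $\tilde P_n$ has $O(n/\ell^8+M)\le n$ atoms. This proves the first assertion.

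Every atom of $P$ has expected count at least $c\ell^8$. For the atoms of $E_n$, this follows from $\bar N\eta\ge c\ell^{44}$. By Chernoff's inequality and a union bound, with probability tending to one, every count is within a factor $1\pm\delta$ of its expectation, where $\delta=C\ell^{-7/2}$. We work on this event. In particular, $nF_X^n(E_n)\le2\bar N$.

**Step 5: The fine grid forces $\hat D\ge c\tau$.** Define the measures of mass zero
$$\nu_t=\sum_i\pi_i\mathbf 1\{T_i\le t\}(\delta_{X_i}-F_X^n).$$
The first term of $\mathcal D(\hat w)$ equals $2\int_0^1\|\nu_t-F_T^n(t)\nu\|_{\mathcal E}^2dt$. Hence $\int_0^1\|\nu_t\|_{\mathcal E}^2dt\le2\hat D$.

The measure $P_0$ has $o(h_1^{-d})$ atoms. Thus $P_1$ has a set $\mathcal I$ of at least $ch_1^{-d}$ atoms, each at distance at least $ch_1$ from every other atom of $P$ and none shared with $P_0$.

Take a fixed smooth bump $\chi$ with $\chi(0)=1$ and sufficiently small support. Apply (1) to $f=\sum_{x\in\mathcal I}\nu_t(\{x\})\chi((\cdot-x)/h_1)$. The supports are disjoint, so scaling gives
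$$\|\nu_t\|_{\mathcal E}^2\ge ch_1\sum_{x\in\mathcal I}\nu_t(\{x\})^2.$$

The count $n_x$ at $x\in\mathcal I$ lies between $1$ and $C\ell^8$. We have $\nu_t(\{x\})=W_x(t)-(n_x/n)\hat F(t)$, where $W_x$ is a step function with at most $n_x$ jumps.

Any such step function has $L^2$ distance at least
$$\frac{n_x}{n\sqrt{12}\,(n_x+1)}\ge\frac1{7n}$$
from $t\mapsto n_xt/n$. By (2), replacing $t$ by $\hat F(t)$ changes this distance by $O_p(\ell^8n^{-3/2})$, uniformly in $x$. Therefore, with probability tending to one,
$$\hat D\ge ch_1^{1-d}/n^2=c\tau.\tag{14}$$

**Step 6: A cheaper target.** Let
$$\sigma=(P_0-P_1)+(Q_+-Q_-).$$
Then $P^\star=P+a'\sigma=(1-a)R+2a'P_0+(a'+\bar N/n)Q_+$ is a probability measure.

Write $F_X^n=(1-\delta)P+\delta P'$. The count bounds show that $P'$ is a probability measure with $P'\le3F_X^n$, and it depends only on the covariates.

The supports of $R$ and $Q_\pm$ lie on paths of bounded length. Visiting subcubes in snake order gives a path of length $Ch_j^{1-d}$ for $P_j$, because $\kappa\le h_j$. Apply Lemma 2 with $N=cn$ to $R$, $P_0$ and $P'$, and with $N=\bar N/2$ to $Q_+$:
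$$e(R)^2+e(P_0)^2=O_p\Big(\frac{\ell^6h_0^{1-d}}{n^2}+\frac{\lambda\ell}n\Big),$$
$$e(P')^2=O_p\Big(\ell^6\tau+\frac{\lambda\ell}n\Big),\qquad e(Q_+)^2=O_p\Big(\frac{\ell^6}{\bar N^2}+\frac{\lambda\ell}{\bar N}\Big).$$
Our parameters satisfy
$$(h_0/h_1)^{1-d}\le C\ell^{-7},\qquad\delta^2=O(\ell^{-7}),\qquad\frac{\ell^6}{\bar N^2}+\frac{\lambda\ell}{\bar N}=O(\tau/\ell).$$
By convexity, the probability measure
$$Q=(1-\delta)P^\star+\delta P'=F_X^n+(1-\delta)a'\sigma$$
has $e(Q)^2=O_p(\tau/\ell)$. Since $0<(1-\delta)a'\le1$, Lemma 1 and (14) give, with probability tending to one,
$$\langle\nu,\sigma\rangle_{\mathcal E}\ge\hat D/2.\tag{15}$$

**Step 7: Only the rare rings can account for (15).** By the second bound in (13),
$$\langle\nu,\sigma\rangle_{\mathcal E}=\int(g-\alpha)\,d\nu+O(\kappa\sqrt{\hat D}).$$
The remainder is $o(\hat D)$ by (14). The total variation of $\nu$ is at most two. Hence the lifted grids contribute $o(\tau)$ by (13), and $\alpha$ contributes $o(\tau)$ elsewhere by (9).

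Apply (1) and (2) to fixed smooth functions that isolate each circle and each point of $\mathcal Y$. This gives
$$|\nu|(\mathcal Y)+\sum_j|\nu(\Gamma_j^+\cup\Gamma_j^-)|=O_p(n^{-1/2}),$$
which proves the assertion about $\mathcal Y$. The remaining part of the integral is
$$\int_{\mathcal Y}g\,d\nu+\sum_jg_j\{2\nu(\Gamma_j^+)-\nu(\Gamma_j^+\cup\Gamma_j^-)\}=2\sum_jg_j\nu(\Gamma_j^+)+O_p(\eta^2\ell n^{-1/2}).$$
The last term is $o_p(\tau)$. Combining (11), (14) and (15), we obtain, with probability tending to one,
$$\sum_j|\nu(\Gamma_j^+)|\ge\frac{c\tau}{\eta^2\ell}=c\ell^{-77}.$$
Finally, $\nu\ge-F_X^n$ and $F_X^n(E_n)\le4\ell^{-81}$. Thus $\nu(E_n)\ge c\ell^{-77}-8\ell^{-81}\ge\ell^{-78}$ for large $n$. ∎

**Passing to one law.** Start with $R_1=\delta_0$ and $n_0=1$. At stage $k$, apply Proposition D.1 to $R_k$ with $a_k=2^{-k-1}/n_{k-1}$. Choose $n_k\ge2n_{k-1}$ so large that its conclusions hold with probability at least $1-1/k$. Set
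$$R_{k+1}=(1-a_k)R_k+a_k\tilde P_{n_k}.$$

These laws converge in total variation to a countably supported law $P$, and
$$d_{\rm TV}(P,R_{k+1})\le\sum_{j>k}a_j\le2^{-k}/n_k.$$
Samples of size $n_k$ from $P$ and $R_{k+1}$ can therefore be coupled to agree with probability at least $1-2^{-k}$. The conclusions of the proposition transfer to $P$ along $(n_k)$.

The units in $E_{n_k}$ give part 1. Cauchy–Schwarz on these units gives $\sum_i\pi_i^2\ge\ell^{-156}/(2\bar N)$, which is the bound on $n_{\rm eff}$.

For part 2, take $E=\bigcup_kE_{n_k}$. Sets from later stages miss the support of $R_{k+1}$, and sets from earlier stages lie in the support of $R_k$. At $n=n_k$ we therefore have $\nu(E)\ge\ell^{-78}-n^{-1/3}\ge\ell^{-79}$ for large $k$.

It remains to verify Assumption 2. The part of the unit ball within distance $r$ of $H$ can be covered by $Cr^{-d}$ balls of radius $r$. Any other atom belongs to a stage with $n_k^{-1/d}>r$. Since the $n_k$ at least double, these stages contain at most $2r^{-d}$ atoms in total. ∎

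## E Proof of Theorem 3

Monotonicity of $\hat F$ gives $\sup_t|\hat F(t)-t|^3\le3\int(\hat F-t)^2dt$. By (2), the supremum is $O_p(n^{-1/3})$.

Every $s\in\mathcal S_K$ satisfies $\|s'\|_2\le CK\|s\|_2$. Integration by parts therefore gives, uniformly over $\mathcal S_K$,
$$\Big|\sum_i\pi_is(T_i)^2-\|s\|_2^2\Big|\le\sup_t|\hat F(t)-t|\cdot\|(s^2)'\|_1=o_p(1)\|s\|_2^2.\tag{16}$$
In particular, both spline fits are unique with probability tending to one.

**Part 1.** Let $\phi$ be the vector of an orthonormal basis of $\mathcal S_K$, and put $\Sigma=\sum_i\pi_i\phi(T_i)\phi(T_i)^\top$. By (16), $\|\Sigma-I\|_{\rm op}=o_p(1)$. The fit reproduces the constant $r$, so
$$\mathcal R(\hat\varphi_{\rm W})=\Big\|\frac1n\sum_i\mu(X_i,\cdot)-\varphi\Big\|_2^2+\sum_i\pi_i^2|\Sigma^{-1}\phi(T_i)|^2.$$
The first term is $O_p(1/n)$.

For the second term, note that $|\phi(t)|^2=\sup_{s\ne0}s(t)^2/\|s\|_2^2\asymp K$ uniformly in $t$. The upper bound follows from equivalence of norms for polynomials on one knot interval. The lower bound follows by choosing a B-spline whose value at $t$ is at least $c$. This proves part 1.

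**Part 2.** The conditional mean of $\hat\varphi_{\rm WTR}$ is $r(s-1)$, where $s\in\mathcal S_K$ minimizes $\sum_i\pi_i\{1-s(T_i)\hat w_i\}^2$. Since this fit is an orthogonal projection,
$$\sum_i\pi_i\hat w_i^2s(T_i)^2\le1.$$

Put $\theta=\ell^{-78}$ and $W=n\theta/(4\bar N)$. As $\lambda=0$, the threshold $W$ grows polynomially. In the group supplied by Theorem 2, the units with $\hat w_i<W$ carry total weight at most $\theta/2$. The set $I=\{i:\hat w_i\ge W\}$ therefore carries weight at least $\theta/2$.

By the triangle inequality, for large $n$,
$$\Big(\sum_{i\in I}\pi_i\{1-s(T_i)\}^2\Big)^{1/2}\ge\sqrt{\theta/2}-\frac1W\ge\frac{\sqrt\theta}2.$$
Applying (16) to $1-s$ gives $\|1-s\|_2^2\ge\theta/8$ with probability tending to one. The risk is at least the squared bias, so $\mathcal R(\hat\varphi_{\rm WTR})\ge r^2\theta/8\ge r^2\ell^{-79}$. ∎
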